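\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{$L^p$-optimal lines of an equilateral triangle\\ by H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of P\"uttmann's classification of the lines that minimize the $L^p$-norm of the Euclidean distances to the vertices of an equilateral triangle. The proof rests on H\"older's inequality and the convexity of the exponential function. It yields the minimum and all minimizers for every $1\le p\le\infty$.

The minimizers are three parallels to the sides if $p<4/3$ or $p>2$, and the three axes of symmetry if $4/3<p<2$. They are the lines through the centre if $p=2$, and the tangents of a deltoid if $p=4/3$.
\end{abstract}

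\section{Introduction}

To measure how well a line $g\subset\R^2$ fits a set $P=\{p_1,\dots,p_m\}$, one can collect the Euclidean distances $d_j$ from $p_j$ to $g$ in a vector and put
$$d(g,P):=\|(d_1,\dots,d_m)\|_p,\qquad 1\le p\le\infty .$$
We call $g$ \emph{optimal} if no line gives a smaller value.

\subsection{Motivation for a new proof}

P\"uttmann \cite{Pu} found all optimal lines when $P$ is the vertex set of an equilateral triangle. They change abruptly at $p=4/3$ and at $p=2$. Her proof studies the critical points of a function of two variables. Its central step is an estimate for a binomial series, which requires a long case distinction.

The two exceptional exponents are conjugate to $4$ and $2$. This suggests passing to the conjugate norm, and doing so makes the series estimate unnecessary.

\subsection{Formulation of the problem}

Let $P=\{p_1,p_2,p_3\}$ be the vertex set of an equilateral triangle $D$. For each $1\le p\le\infty$ we ask for the minimum of $d(g,P)$ and for every line attaining it. The answer is given in Theorems \ref{thm:parallel}--\ref{thm:families}. They contain Theorems 1--3 of \cite{Pu} as well as the cases $p=1$ and $p=\infty$. Throughout, $q\in[1,\infty]$ is defined by $1/p+1/q=1$.

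\subsection{Sketch of the solution}

We project the vertices onto the normal of $g$ through the centre of $D$ and obtain a vector $w\in\R^3$. The norms $\|w\|_2$ and $\|w\|_4$ do not depend on $g$ (section \ref{sec:properties}). H\"older's inequality bounds $d(g,P)$ from below by a constant multiple of $1/\|w\|_q$ (section \ref{sec:reduction}). Up to a factor of fixed sign, the derivative of $\|w\|_q^q$ with respect to the direction of $g$ is strictly convex in $q$. It vanishes at $q=2$ and $q=4$, so its sign is known for all $q$. The optimal lines are then read off from the case of equality in H\"older's inequality (section \ref{sec:minimum}).

\subsection{Known results}

The cases $p=1,2,\infty$ are classical for arbitrary finite sets; see \cite{Pe}, \cite{Sch} and the account in \cite{Pu2}. For the full classification we know of no earlier proof other than \cite{Pu}.

The extrema of $\|w\|_q$ are known from other problems, and Lemma \ref{lem:monotone} below is not a new statement. In our normalization the numbers $2|w_j|$ are the distances from a point of the circumcircle to the vertices. Stolarsky \cite{St} found the extrema of their power sums for $0\le q<6$, and Nikolov and Rafailov \cite{NR} did so for all exponents. Both papers treat all regular polygons. The question reappears as a norm inequality for vectors with coordinate sum zero in the work of Holevo and Utkin \cite{HU} and Zhang \cite{Z}.

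The idea of fixing the angle and regarding the derivative as a function of the exponent is used in \cite[Section 2]{NR}. There one bounds the number of zeros of an exponential sum, with multiplicities, shows that the sum does not vanish identically, and finds its sign from a limit. For the triangle we replace these three steps by one convexity argument.

Bounding an approximation error from below by H\"older's inequality is a standard device. The contribution of this note is to reduce the line problem to the power sum in this way, with no loss at the optimum. The proofs below use none of the cited results.

\section{Properties of the projected vertices}
\label{sec:properties}

After a similarity we have $p_j=(\cos(2\pi j/3),\sin(2\pi j/3))$. Thus $D$ has centre $0$ and side length $\sqrt3$. Every line can be written as
$$g(\theta,c):=\{z\in\R^2:\langle n,z\rangle=c\},\qquad n=(\cos\theta,\sin\theta),\quad \theta,c\in\R .$$
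Its distances from the vertices are $d_j=|w_j-c|$, where
$$w_j=w_j(\theta):=\langle n,p_j\rangle=\cos(\theta-2\pi j/3),\qquad j=1,2,3 .$$

\begin{lemma}
\label{lem:identities}
For every $\theta$ we have
\begin{equation}
\label{eq:triple}
4w_j^3=3w_j+\cos3\theta\qquad(j=1,2,3)
\end{equation}
and
$$\sum_j w_j=0,\qquad \sum_j w_j^2=\frac32,\qquad \sum_j w_j^4=\frac98 .$$
\end{lemma}

\begin{proof}
Equation (\ref{eq:triple}) is the triple angle formula. The cosines of three angles equally spaced around the circle add up to zero. Applied to $w_j$ and to $2w_j^2-1=\cos(2\theta-4\pi j/3)$, this gives the first two sums. For the third, multiply (\ref{eq:triple}) by $w_j$ and sum over $j$.
\end{proof}

\section{Reduction}
\label{sec:reduction}

\begin{lemma}
\label{lem:holder}
For $1\le p\le\infty$ and $g=g(\theta,c)$ we have
\begin{equation}
\label{eq:bound}
d(g,P)\ge\frac{3}{2\,\|w(\theta)\|_q}.
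\end{equation}
If $1<p<\infty$, then equality holds if and only if there is a $\lambda>0$ with
\begin{equation}
\label{eq:equality}
w_j-c=\lambda\,\sgn(w_j)\,|w_j|^{q-1}\qquad(j=1,2,3),
\end{equation}
and for each $\theta$ at most one $c$ has this property.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:identities} and H\"older's inequality,
$$\frac32=\sum_j(w_j-c)\,w_j\le d(g,P)\,\|w\|_q .$$
For $1<p<\infty$, (\ref{eq:equality}) is the usual condition for equality. Multiplying it by $w_j$ and summing gives $3/2=\lambda\|w\|_q^q$. So $\theta$ determines $\lambda$, and hence $c$.
\end{proof}

The symmetries of $D$ map $g(\theta,c)$ to the lines $g(\pm\theta+2\pi k/3,c)$, $k=0,1,2$. Moreover $g(\theta,c)=g(\theta+\pi,-c)$. Up to a symmetry of $D$, every line therefore has the form $g(\theta,c)$ with $\theta\in I:=[0,\pi/6]$ and $c\in\R$. On $I$ we have
$$|w_1|=\cos(\pi/3+\theta),\qquad |w_2|=\cos(\pi/3-\theta),\qquad |w_3|=\cos\theta .$$

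\section{Global minimum}
\label{sec:minimum}

We find the angles in $I$ for which the bound (\ref{eq:bound}) is smallest, and then check that it is attained for these angles.

\subsection{Monotonicity of the conjugate norm}

\begin{lemma}
\label{lem:monotone}
On $I$ the function $\theta\mapsto\|w(\theta)\|_q$ is strictly increasing if $2<q<4$, and strictly decreasing if $1\le q<2$ or $4<q\le\infty$.
\end{lemma}

\begin{proof}
For $q=\infty$ the function is $\cos\theta$. Let $q<\infty$ and fix $0<\theta<\pi/6$, so that $0<|w_1|<|w_2|<|w_3|$. Differentiation gives
$$\frac{\partial}{\partial\theta}\|w\|_q^q=-q\,|w_2|^{q-1}\,h(q),$$
where
$$h(q):=\left|\frac{w_1}{w_2}\right|^{q-1}\sin\left(\frac\pi3+\theta\right)
+\left|\frac{w_3}{w_2}\right|^{q-1}\sin\theta-\sin\left(\frac\pi3-\theta\right).$$
The first two terms are nonconstant exponential functions of $q$ with positive coefficients, and the third does not depend on $q$. Hence $h$ is strictly convex. By Lemma \ref{lem:identities} the norms $\|w\|_2$ and $\|w\|_4$ are constant, so $h(2)=h(4)=0$. It follows that $h$ is negative on $(2,4)$ and positive outside $[2,4]$.
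\end{proof}

\subsection{Lines attaining the minimum}

\begin{theorem}
\label{thm:parallel}
Let $1\le p<4/3$ or $2<p\le\infty$. Then the minimum of $d(g,P)$ is $3/\|(1,1,2)\|_q$. There are exactly three optimal lines. Each meets $D$ and is parallel to a side, at distance
$$x_0=\frac{3}{2+2^q}$$
from that side. For $p=1$ this is to be read as $x_0=0$.
\end{theorem}

\begin{proof}
Here $q>4$ or $q<2$, and $w(0)=(-1/2,-1/2,1)$. By Lemmas \ref{lem:holder} and \ref{lem:monotone}, every line with $\theta\in I$ satisfies $d(g,P)\ge 3/\|(1,1,2)\|_q$, and the inequality is strict unless $\theta=0$.

The line $g(0,c)$ is parallel to $p_1p_2$ at the signed distance $x:=c+1/2$, measured towards $p_3$. The numbers $w_j-c$ are $-x$, $-x$ and $3/2-x$. For $1<p<\infty$, condition (\ref{eq:equality}) therefore says $3/2-x=2^{q-1}x$, that is, $x=x_0$.

For $p=1$ we have $d(g,P)=2|x|+|3/2-x|\ge 3/2+|x|$, and the bound $3/2$ is attained exactly at $x=0$. For $p=\infty$ we have $d(g,P)=3/4+|x-3/4|$, and the bound $3/4$ is attained exactly at $x=3/4$.

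In each case the symmetries of $D$ give the other two lines.
\end{proof}

\begin{theorem}
\label{thm:bisectors}
Let $4/3<p<2$. Then the minimum of $d(g,P)$ is $2^{-1/q}\sqrt3$. The optimal lines are exactly the perpendicular bisectors of the three sides.
\end{theorem}

\begin{proof}
Here $2<q<4$, and $w(\pi/6)=(0,-\sqrt3/2,\sqrt3/2)$. By Lemmas \ref{lem:holder} and \ref{lem:monotone}, every line with $\theta\in I$ satisfies $d(g,P)\ge 2^{-1/q}\sqrt3$, and the inequality is strict unless $\theta=\pi/6$. For this angle $c=0$ solves (\ref{eq:equality}), and by Lemma \ref{lem:holder} it is the only solution. The line $g(\pi/6,0)$ passes through $p_1$ and the centre. Its images under the symmetries of $D$ are the three perpendicular bisectors.
\end{proof}

\begin{theorem}
\label{thm:families}
Let $p=2$ or $p=4/3$. Then the minimum of $d(g,P)$ is $2^{-1/q}\sqrt3$, and there is exactly one optimal line in each direction. For $\theta\in\R$ this line is
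$$g(\theta,0)\ \text{ if } p=2,\qquad g\left(\theta,-\tfrac13\cos3\theta\right)\ \text{ if } p=4/3 .$$
\end{theorem}

\begin{proof}
Here $q=2$ or $q=4$. By Lemma \ref{lem:identities} the right side of (\ref{eq:bound}) equals $2^{-1/q}\sqrt3$ for every $\theta$. If $q=2$, then (\ref{eq:equality}) holds with $\lambda=1$ and $c=0$. If $q=4$, then by (\ref{eq:triple}) it holds with $\lambda=4/3$ and $c=-\frac13\cos3\theta$. In both cases $c$ is unique by Lemma \ref{lem:holder}.
\end{proof}

\section{Summary}

The proof is complete. For comparison with \cite{Pu} we restate the results for the triangle with vertices $(\pm1/2,0)$ and $(0,\sqrt3/2)$. All lengths are then divided by $\sqrt3$.

\subsection{$1\le p<4/3$ and $2<p\le\infty$}

The three optimal parallels lie at distance $\sqrt3/(2+2^q)$ from the sides. For $1<p<\infty$ the minimum of $\sum_j d_j^p$ is $3^{p/2}(2+2^q)^{1-p}$, in agreement with \cite[Theorem 1]{Pu}. For $p=1$ the optimal lines contain the sides, and $d(g,P)=\sqrt3/2$. For $p=\infty$ they join the midpoints of the sides, and $d(g,P)=\sqrt3/4$.

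\subsection{$4/3<p<2$}

The minimum of $\sum_j d_j^p$ is $2^{1-p}$, and only the three axes of symmetry attain it. This is \cite[Theorem 2]{Pu}.

\subsection{$p=2$ and $p=4/3$}

The minimum of $\sum_j d_j^p$ is again $2^{1-p}$. In \cite{Pu} a line is specified by two of its points, $(0,x)$ and $(1/2,x+y)$, with $0\le y\le x$. Our parameters for this line satisfy
$$\cos\theta=(1+4y^2)^{-1/2},\qquad c=(\sqrt3\,x-1/2)\cos\theta .$$
The conditions $c=0$ and $c=-\frac13\cos3\theta=(1-\frac43\cos^2\theta)\cos\theta$ thus become
$$x=\frac{\sqrt3}{6}\quad(p=2),\qquad x=\frac{1+36y^2}{6\sqrt3\,(1+4y^2)}\quad(p=4/3).$$
In the second case $x-y$ has the sign of $(1-2\sqrt3\,y)^3$, so $y\le x$ means $y\le\sqrt3/6$. These are the two families of \cite[Theorem 3]{Pu}.

The first family consists of the lines through the centre. The second also has a geometric description. Return to the coordinates of section \ref{sec:properties} and identify $\R^2$ with $\mathbb{C}$. With $c(\theta)=-\frac13\cos3\theta$, the envelope of the lines $g(\theta,c(\theta))$ is
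$$\bigl(c(\theta)+ic'(\theta)\bigr)e^{i\theta}=\tfrac13\left(2e^{i\varphi}+e^{-2i\varphi}\right),\qquad\varphi=\pi-2\theta .$$
This is the deltoid with cusps $p_1,p_2,p_3$. The $L^{4/3}$-optimal lines are exactly its tangents, including the three at the cusps.

\end{document}
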